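# A short proof of the large-population limit of fixation probability in the two-strategy Moran process

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixation probability of a single mutant is a basic measure of success in evolutionary game theory. For the Moran process with a fixed $2\times2$ matrix of positive payoffs, Sample and Allen determined its limit as the population grows, including all borderline cases. We give a short proof of their theorem. When frequencies are measured in steps of $1/(N-1)$, where $N$ is the population size, the finite-size corrections to the fitnesses telescope exactly. Dominated convergence and one use of the trapezoidal rule then settle every case. The same identity yields their large-population conditions for success. We also rederive their results for weak selection applied after the large-population limit, with a correction on part of the boundary where neither strategy is risk dominant.

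## 1 Introduction

In a finite population without mutation, competition between two strategies ends when one of them takes over. For the Moran process with game payoffs (Moran, 1958; Nowak et al, 2004; Taylor et al, 2004), the probability that a single mutant takes over has an exact formula. This formula involves a sum of products in which both the number of terms and the individual factors depend on the population size $N$. Finding its limit therefore takes some care.

Antal and Scheuring (2006) approached the problem heuristically, replacing the logarithm of each product by an integral. They found that the terms near either end of the sum are approximately geometric. The integral over all frequencies also appears in Fudenberg et al (2006), where it decides which strategy prevails under rare mutation. Chalub and Souza (2016) justified continuous approximations for a class of birth-death processes, under regularity conditions that do not cover the present model in general.

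Sample and Allen (2016, Theorem 4) proved the complete limit theorem for positive payoffs, correcting the value given by Antal and Scheuring in a borderline case. This theorem is the main result behind their comparison of the weak-selection and large-population limits. Later, Souza et al (2018) developed a Laplace method for sums, which also treats mutants starting at a positive frequency. Both of these rigorous treatments approximate the products and then estimate the resulting error, which need not vanish as $N\to\infty$.

Here we prove the theorem of Sample and Allen from an exact identity for the products. The identity gives a geometric bound, valid for every $N$, that lets us pass to the limit term by term. Only the last product is ever compared with an integral. Table 1 summarizes the three cases of the argument.

**Table 1.** Behavior of the fixation probability $\rho_A$ for fixed positive payoffs $a,b,c,d$. The integral $I$ is defined in Eq. (3).

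| Payoffs | $1/\rho_A$ as $N\to\infty$ |
|---|---|
| $b\le d$ | tends to $\infty$ |
| $b>d,\ a\ge c$ | tends to $\dfrac{b}{b-d}$ |
| $b>d,\ a<c$ | is asymptotic to $\dfrac{b}{b-d}+\dfrac{c}{c-a}\sqrt{\dfrac{ac}{bd}}\;e^{(N-1)I}$ |

Sections 2 and 3 introduce the model and the limits, and Section 4 motivates the proof with constant fitness. Section 5.1 proves the theorem. The remainder of Section 5 derives consequences, first for large populations and then under weak selection. All references to Sample and Allen concern the arXiv version of October 2016.

## 2 Model

Each of $N\ge2$ individuals plays strategy $A$ or strategy $B$. An $A$ player receives $a$ against $A$ and $b$ against $B$, while a $B$ player receives $c$ against $A$ and $d$ against $B$. Until Section 5.2 we assume $a,b,c,d>0$, as Sample and Allen do implicitly. When $j$ individuals play $A$, the fitnesses are

$$
f_A(j)=\frac{a(j-1)+b(N-j)}{N-1},\qquad f_B(j)=\frac{cj+d(N-j-1)}{N-1}. \tag{1}
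$$

At each step, a parent is drawn with probability proportional to fitness, and its offspring replaces a uniformly drawn individual. We write $\rho_A$ and $\rho_B$ for the fixation probabilities of a single $A$ and a single $B$.

Set $n=N-1$ and

$$
P_k=\prod_{j=1}^{k}\frac{f_B(j)}{f_A(j)}\qquad(0\le k\le n),
$$

so that $P_0=1$. The standard formulas (Taylor et al, 2004) are

$$
\frac1{\rho_A}=\sum_{k=0}^{n}P_k,\qquad \frac{\rho_B}{\rho_A}=P_n. \tag{2}
$$

To see this, let $\phi_j$ be the probability that $A$ fixes from state $j$. The probabilities of stepping down and up from $j$ are in the ratio $f_B(j)/f_A(j)$, so conditioning on the first step and iterating gives $\phi_{k+1}-\phi_k=\rho_AP_k$. These increments sum to $1$, and the last of them is $\rho_B$.

For $0\le x\le1$, define

$$
u(x)=b+(a-b)x,\qquad v(x)=d+(c-d)x,\qquad \tilde f(x)=\frac{v(x)}{u(x)},\qquad I=\int_0^1\ln\tilde f(x)\,dx. \tag{3}
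$$

## 3 Limit Definitions

In the large-population limit, $N\to\infty$ with the payoffs held fixed. To model weak selection, each payoff $p$ is replaced by $1+wp$ with $w>0$ small. We use the two orders of limits named by Jeong et al (2014) and formalized by Sample and Allen.

**Definition 1.** A statement holds *in the $Nw$ limit* if, for each sufficiently small $w>0$, it holds for all $N$ above a threshold that may depend on $w$. It holds *in the $wN$ limit* if, for each sufficiently large $N$, it holds for all $w>0$ below a positive threshold that may depend on $N$.

**Definition 2.** We write $\rho_A\sim\kappa w+o(w)$ *in the $Nw$ limit* if $\lim_{w\to0^+}\lim_{N\to\infty}\rho_A/w=\kappa$.

## 4 Example: Constant Fitness

Suppose that $a=b$ and $c=d$. Then $P_k=(d/b)^k$, and $1/\rho_A$ is a partial sum of a geometric series. It diverges if $b\le d$ and tends to $b/(b-d)$ if $b>d$.

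In a general game, a rare $A$ mutant experiences nearly these constant fitnesses. We will see that if $b>d$, the same series accounts for all the terms up to the frequency at which $A$ loses its advantage. Any remaining terms, read backward, give the corresponding series for $B$.

## 5 Results

We use two facts from elementary analysis.

- *Dominated convergence for series.* If $z_k(N)\to z_k$ for each $k$, and $|z_k(N)|\le M_k$ for all $N$ with $\sum_kM_k<\infty$, then $\sum_kz_k(N)\to\sum_kz_k$.
- *Trapezoidal rule.* If $g\in C^2[0,1]$, then $\sum_{j=1}^ng(j/n)=n\int_0^1g(x)\,dx+\tfrac12\big(g(1)-g(0)\big)+O(1/n)$.

### 5.1 Large-Population Limit

**Theorem 1.** *For fixed $a,b,c,d>0$,*

$$
\lim_{N\to\infty}\rho_A=
\begin{cases}
0 & \text{if } b\le d,\\[2pt]
\dfrac{b-d}{b} & \text{if } b>d,\ a\ge c,\\[8pt]
\dfrac{b-d}{b} & \text{if } b>d,\ a<c,\ I<0,\\[8pt]
\dfrac{(b-d)(c-a)}{b(c-a)+c(b-d)\sqrt{ac/(bd)}} & \text{if } b>d,\ a<c,\ I=0,\\[10pt]
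0 & \text{if } b>d,\ a<c,\ I>0.
\end{cases}
$$

This is Theorem 4 of Sample and Allen (2016). The two geometric series below, and the exchange of strategies that relates them, go back to Antal and Scheuring (2006). Sample and Allen used the trapezoidal rule, and summed the last terms backward, in their treatment of the case $I=0$.

*Proof.* By Eq. (1), $f_A(j)=u\big((j-1)/n\big)$ and $f_B(j)=v(j/n)$. Hence $f_B(j)/f_A(j)$ equals $\tilde f(j/n)$ times $u(j/n)/u\big((j-1)/n\big)$. The latter ratios telescope, giving the exact identity

$$
P_k=\frac{u(k/n)}{b}\prod_{j=1}^{k}\tilde f\!\left(\frac jn\right). \tag{4}
$$

We draw three consequences. First, by continuity,

$$
\lim_{N\to\infty}P_k=(d/b)^k\qquad\text{for each fixed }k. \tag{5}
$$

Second, suppose that $0<t\le1$ and $\tilde f<1$ on $[0,t)$, so that in particular $b>d$. Let $q=\max_{[0,t/2]}\tilde f<1$. For $k\le tn$, every factor $\tilde f(j/n)$ in Eq. (4) is at most $1$, and those with $j\le k/2$ are at most $q$. Thus $P_k\le\max\{1,a/b\}\,q^{\lfloor k/2\rfloor}$. This bound is summable and independent of $N$. Dominated convergence, with terms outside the range of summation set to zero, gives

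$$
\lim_{N\to\infty}\sum_{0\le k\le tn}P_k=\lim_{N\to\infty}\sum_{0\le k<tn}P_k=\sum_{k=0}^\infty\left(\frac db\right)^k=\frac{b}{b-d}. \tag{6}
$$

Third, take $k=n$ in Eq. (4) and apply the trapezoidal rule to $\ln\tilde f$. Since $\tilde f(0)=d/b$ and $\tilde f(1)=c/a$,

$$
P_n=\frac ab\sqrt{\frac{\tilde f(1)}{\tilde f(0)}}\;e^{nI+O(1/n)}=\sqrt{\frac{ac}{bd}}\;e^{nI+O(1/n)}. \tag{7}
$$

Now note that $\tilde f(x)<1$ exactly when $u(x)-v(x)=(b-d)(1-x)+(a-c)x$ is positive.

**1. Case $b\le d$.** By Eqs. (2) and (5), $\liminf 1/\rho_A\ge\sum_{k=0}^{K-1}(d/b)^k\ge K$ for every positive integer $K$. Hence $\rho_A\to0$.

**2. Case $b>d$, $a\ge c$.** Eq. (6) applies with $t=1$, so $1/\rho_A\to b/(b-d)$.

**3. Case $b>d$, $a<c$.** Eq. (6) applies with $t=(b-d)/(b-d+c-a)$ and accounts for the terms with $k\le tn$.

For the other terms, exchange the names of $A$ and $B$. This replaces $(a,b,c,d)$ by $(d,c,b,a)$, which again falls under the present case, with $1-t$ in place of $t$. The new fitness ratio in state $j$ is $f_A(N-j)/f_B(N-j)$, so the new $\ell$th product is $P_{n-\ell}/P_n$. Eq. (6) for the new game therefore reads

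$$
\frac1{P_n}\sum_{tn<k\le n}P_k=\sum_{0\le\ell<(1-t)n}\frac{P_{n-\ell}}{P_n}\longrightarrow\frac{c}{c-a}.
$$

Adding the two parts of the sum,

$$
\frac1{\rho_A}=\frac{b}{b-d}+o(1)+\left(\frac{c}{c-a}+o(1)\right)P_n. \tag{8}
$$

By Eq. (7), $P_n$ tends to $0$, $\sqrt{ac/(bd)}$ or $\infty$ according as $I<0$, $I=0$ or $I>0$. Taking reciprocals in Eq. (8) gives the last three lines of the theorem. $\square$

#### 5.1.1 Conditions for Success

Eq. (4) also lets us compare $\rho_A$ with the neutral value $1/N$ and with $\rho_B$.

**Theorem 2.** *For fixed $a,b,c,d>0$, the inequality $\rho_A>1/N$ holds for all sufficiently large $N$ exactly in the following cases:*

- *(i) $b>d$ and $a\ge c$;*
- *(ii) $b>d$, $a<c$ and $I\le0$;*
- *(iii) $b=d$ and $a>c$;*
- *(iv) $b=d$, $a=c$ and $b>c$.*

This is Theorem 6 of Sample and Allen (2016).

*Proof.* Under (i) or (ii), $\rho_A$ has a positive limit by Theorem 1. Four cases remain.

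**1. Case $b<d$.** There are $t\in(0,1]$ and $Q>1$ with $\tilde f\ge Q$ on $[0,t]$. By Eq. (4), $1/\rho_A\ge P_{\lfloor tn\rfloor}\ge\min\{1,a/b\}\,Q^{\lfloor tn\rfloor}$. Hence $N\rho_A\to0$.

**2. Case $b\ge d$, $a<c$, $I>0$.** Eq. (7) gives $N\rho_A\le N/P_n\to0$. This covers every game with $b=d$ and $a<c$, since then $\tilde f>1$ on $(0,1]$.

**3. Case $b=d$, $a>c$.** Here $\tilde f<1$ on $(0,1]$, so every $P_k$ is at most $C=\max\{1,a/b\}$. Fix $\varepsilon\in(0,1)$ and let $q=\max_{[\varepsilon/2,1]}\tilde f<1$. For $k>\varepsilon n$, the factors in Eq. (4) with $j>k/2$ are at most $q$, so $P_k\le Cq^{k/2}$. Therefore
$$
\frac1{\rho_A}\le C(\varepsilon n+1)+\frac{C}{1-\sqrt q}.
$$
It follows that $\limsup 1/(N\rho_A)\le C\varepsilon$. As $\varepsilon$ is arbitrary, $N\rho_A\to\infty$.

**4. Case $b=d$, $a=c$.** Here $\tilde f\equiv1$, so $P_0,\dots,P_n$ is an arithmetic progression from $1$ to $a/b$. Thus $N\rho_A=2b/(a+b)$ for every $N$. This exceeds $1$ exactly when $b>a=c$. $\square$

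**Theorem 3.** *For fixed $a,b,c,d>0$, the inequality $\rho_A>\rho_B$ holds for all sufficiently large $N$ if and only if either $I<0$, or $I=0$ and $ac<bd$.*

This is Theorem 8 of Sample and Allen (2016).

*Proof.* Since $\rho_B/\rho_A=P_n$, Eq. (7) decides the question unless $I=0$ and $ac=bd$. In that event, put $\lambda=b/c=a/d$. Then $u(x)=\lambda v(1-x)$, so $I=-\ln\lambda$ and hence $\lambda=1$. The game is therefore unchanged by exchanging $A$ and $B$, and $\rho_A=\rho_B$ for every $N$. $\square$

### 5.2 $Nw$ Limit

We now allow arbitrary real $a,b,c,d$. The preceding theorems apply to the payoffs $1+wa,\dots,1+wd$, which are positive for small $w$.

**Corollary 4.** *For fixed real $a,b,c,d$, the following hold in the $Nw$ limit.*

*(a) $\rho_A\sim\kappa w+o(w)$, where*

$$
\kappa=\begin{cases}
b-d & \text{if } b>d,\ a+b>c+d,\\
b-d & \text{if } b>d,\ a+b=c+d,\ b<c,\\
(b-d)/2 & \text{if } b>d,\ a+b=c+d,\ b=c,\\
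0 & \text{otherwise.}
\end{cases}
$$

*(b) $\rho_A>1/N$ if and only if $\kappa>0$, or ($b=d$ and $a>c$), or ($b=d$, $a=c$ and $b>c$).*

*(c) $\rho_A>\rho_B$ if and only if $a+b>c+d$, or else $a+b=c+d$ and either $d<b<c$ or $c<b\le d$.*

These statements agree with Corollaries 5, 7 and 9 of Sample and Allen (2016) outside the set where $a+b=c+d$, $b>d$ and $b\ne c$. We explain the difference in Section 6.

*Proof.* For the transformed payoffs, the integral in Eq. (3) is

$$
I_w=\int_0^1\ln\frac{1+wv(x)}{1+wu(x)}\,dx=\frac w2(c+d-a-b)+O(w^2).
$$

This determines the sign of $I_w$ for small $w$ when $a+b\ne c+d$. When $a+b=c+d$, put $\mu=1+w(a+b)/2$ and pair the points $x=\frac12\pm y$ to get

$$
I_w=\int_0^{1/2}\ln\frac{\mu^2-w^2(c-d)^2y^2}{\mu^2-w^2(a-b)^2y^2}\,dy. \tag{9}
$$

In this case $I_w$ has the sign of $(a-b)^2-(c-d)^2=4(b-c)(b-d)$, and vanishes exactly when this product does.

(a) If $b\le d$, Theorem 1 gives $\kappa=0$. Let $b>d$, and note that $a\ge c$ then forces $I_w<0$. By Theorem 1, $\lim_{N\to\infty}\rho_A$ is $w(b-d)/(1+wb)$ if $I_w<0$, and is $0$ if $I_w>0$. For small $w$, the remaining possibility $I_w=0$ occurs only when $b=c$ and $a=d$. The limit is then $w(b-d)/\big(2(1+wb)\big)$. Dividing by $w$ and letting $w\to0$ gives $\kappa$.

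(b) Conditions (i) and (ii) of Theorem 2 together say that $b>d$ and $I_w\le0$. For small $w$, this is equivalent to $\kappa>0$. Conditions (iii) and (iv) are unaffected by the transformation of payoffs.

(c) Apply Theorem 3. For small $w$, we have $I_w<0$ exactly when $a+b>c+d$, or when $a+b=c+d$ and $b$ lies strictly between $c$ and $d$. We have $I_w=0$ exactly when $(a,b)=(d,c)$ or $(a,b)=(c,d)$. The additional requirement $(1+wa)(1+wc)<(1+wb)(1+wd)$ fails in the first of these cases and reduces to $c<b$ in the second. $\square$

## 6 Discussion

The original proof of Theorem 1 introduces six partial sums and ends in seven cases. The proof above has three cases and cuts the sum once, in the last of them. Three changes account for the difference.

The first is the grid. With frequencies $j/N$, each fitness ratio carries an error of order $1/N$, and these errors accumulate to a constant factor. Sample and Allen bound them throughout their proof and evaluate their total by a second integral when $I=0$. Souza et al (2018, Proposition 5) likewise express the accumulated correction through an auxiliary integral. With frequencies $j/(N-1)$, the entire effect of excluding self-interaction is the factor $u(k/n)/b$ in Eq. (4).

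The second is the bound behind Eq. (6). It uses only that half of the factors are at most $q<1$ and the others are at most $1$. It requires no cutoff at $\ln N$, no monotonicity of $\tilde f$, and no integral estimate for the intermediate products.

The third is the cut at the frequency where $\tilde f=1$. The two parts of the sum then become instances of one statement, and the sign of $I$ enters only at the last step. Multiplying Eq. (8) by $\rho_A$ makes the symmetry visible: for positive payoffs with $b>d$ and $a<c$, whatever the sign of $I$,

$$
\frac{\rho_A}{1-d/b}+\frac{\rho_B}{1-a/c}\longrightarrow1.
$$

The correction in Corollary 4 concerns games with $a+b=c+d$, in which neither strategy is risk dominant. Sample and Allen identify this condition with $I_w=0$. However, it only removes the first-order term of $I_w$. Because $N\to\infty$ is taken first, any nonzero value of $I_w$ is decisive in Eq. (7). For example, $(a,b,c,d)=(0,2,1,1)$ gives

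$$
\frac{\rho_A}{\rho_B}=\prod_{i=1}^{n}\frac{1+2wi/n}{1+w}.
$$

At fixed $N$ this equals $1+w+O(w^2)$, so $\rho_A>\rho_B$ in the $wN$ limit. At fixed $w>0$, Eq. (9) gives $I_w>0$, so the ratio tends to zero and $\rho_A<\rho_B$ in the $Nw$ limit. On this boundary, then, the order of limits can change which strategy is favored over the other. The $wN$ results of Sample and Allen come from Taylor expansion at fixed $N$. They do not depend on Theorem 1, and we have not revisited them.

The exact telescoping in Eq. (4) relies on the form of the fitnesses in Eq. (1). Once it is available, Eq. (6) needs only continuity and positivity of $u$ and $v$, together with the sign of $u-v$. The same approach may therefore be useful for other birth-death models whose two fitnesses are sampled from fixed functions at neighboring grid points.
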